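# When Bounded Rationality Hurts the Requester: Tight Profit Bounds for Large Cognitive Hierarchy Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multimedia crowdsourcing model of Shao, Cheung, and Huang, a *requester* posts rewards for $M$ tasks, and $N$ *workers* select tasks according to a Poisson *cognitive hierarchy* with average level $\tau$. Their study shows that the requester can earn more from such workers than from fully rational ones. In this paper, we determine how much she can lose. Specifically, we consider homogeneous workers with $M\ge3$, $\tau\ge1$, and $N>Me^{\tau}$, and a fully rational benchmark with at least one worker on each open task. First, we show that the worst ratio of the two optimal profits, over all concave revenues and positive costs, is within universal constant factors of $\sum_k\ln(1+f(k)\ln M)/\ln M$, where $f$ is the Poisson distribution. For fixed $\tau$, the ratio is asymptotically equal to $(\ln\ln M)^2/(2\ln M\ln\ln\ln M)$. Next, we give tight bounds for a requester who cannot make workers exactly indifferent between tasks. Her worst ratio is not monotone in $\tau$. It falls to order $\ln M/M$ at $\tau=\ln M$, and recovers to a constant only when $\tau=\Omega(M^2)$. Finally, we show that the assumption on $N$ cannot be dropped.

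## I. Introduction

### A. Motivations

A crowdsourcing requester uses rewards both to recruit workers and to distribute them among her tasks. For instance, a travel platform may need many photos of a famous site and only a few of each minor one. With homogeneous and *fully rational* (FR) workers, suitable rewards induce any distribution that she wants.

Shao *et al.* [1] study *bounded rational* (BR) workers, who follow the *cognitive hierarchy* (CH) theory [2]. A level-0 worker selects a task at random, and a level-$k$ worker best responds to the lower levels. Their numerical results show that the requester can exploit these workers, especially when the population is large or the average cognitive level is low.

This advantage comes from cheap recruitment. However, all the workers at one level hold the same belief and move together, which limits the distributions that rewards can induce. Hence it is unclear how far the advantage extends beyond the three-task examples in [1].

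This leads to the following questions:

- What fraction of her FR profit can the requester always secure from BR workers?
- How does this fraction depend on the number of tasks and the average cognitive level?
- What changes if she cannot tune the rewards exactly?

### B. Contributions

We answer these questions for homogeneous workers in the model of [1], where the requester knows the system parameters and optimizes her rewards separately in the FR and BR cases. The first three results assume $M\ge3$, $\tau\ge1$, and $N>Me^\tau$. They concern the worst case over concave revenues and positive costs.

- *Tight profit ratio:* We construct systems in which no reward vector earns more than an $O(\Phi)$ fraction of the FR profit, where $\Phi=\sum_k\ln(1+f(k)\ln M)/\ln M$. We also show how to earn an $\Omega(\Phi)$ fraction in every system. A constant fraction is therefore guaranteed if and only if $\tau=\Omega(\ln^2M)$.
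- *Exact asymptotics:* For every fixed $\tau$, we determine the ratio as $M\to\infty$, including its leading constant.
- *Tight ratio without exact ties:* If the rewards are subject to an arbitrarily small continuous perturbation, the profit can fall by a factor of order $M/\ln M$. This is the largest possible order.
- *Role of the population:* With $N=2M$ and $\tau=\ln(4M)$, a loss factor of order $M/\ln M$ can occur even with exact rewards.

Section II reviews the literature and Section III gives the model. Sections IV and V treat exact and generic rewards, respectively. Section VI discusses the impact of the system parameters, and Section VII concludes. The proofs are in the Appendix.

## II. Literature Review

Camerer *et al.* [2] introduce the Poisson CH model, and observe that the levels act as if they moved in sequence in market entry games. The closest work to ours is Shao *et al.* [1]. For fixed rewards under which all the homogeneous FR workers participate, they prove that the CH outcome converges to the Nash equilibrium as $\tau\to\infty$. They compare the optimal FR and BR profits only numerically. Our results do not contradict their observations, which hold the revenue functions fixed as $N$ grows. In our examples, the demand for workers grows with $N$.

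Several studies compare bounded and full rationality in other settings. Chen and Xu [3] consider the efficiency of sequential scheduling games. Yi and Wei [4] study the ratio of equilibrium welfare to level-$k$ welfare in a duopoly. Anand and Akyol [5] consider data gathering from senders at three cognitive levels. To the best of our knowledge, no earlier work bounds the worst-case ratio of the optimal profits in the model of [1].

We borrow two standard ideas. Harmonic instances and geometric bucketing are common in the analysis of uniform prices (e.g., [6]). The proof of Lemma 3 adapts the busy period argument used for packet scheduling (e.g., [7]).

## III. System Model

### A. Crowdsourcing Setting

There are $M$ tasks and $N$ workers with a common quality capability $q$, which is also the quality requirement of each task. As in [1], the numbers of workers are continuous. Task $m$ costs each of its workers $c_m>0$. If $N_m$ workers select it, they share its reward $R_m$ equally, and the requester obtains the revenue $U_m(qN_m)$. Each $U_m$ is continuous, nondecreasing, and concave, with $U_m(0)=0$.

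No worker selects a task with $R_m<c_m$. Hence the requester either *posts* task $m$ with $R_m\ge c_m$, or leaves it unposted with $R_m=0$.

### B. Stage I: Requester's Profit Maximization Problem

The requester maximizes $\sum_m(U_m(qN_m)-R_m)$. With FR workers, she optimally pays $R_m=c_mN_m$ [1, Proposition 2]. Our benchmark is

$$
\Pi^{FR}=\max\Big\{\sum_m\big(U_m(qN_m)-c_mN_m\big):\ \sum_mN_m\le N,\ N_m\in\{0\}\cup[1,\infty)\Big\}. \tag{1}
$$

This is Problem 5 of [1] for homogeneous workers, with the added condition that an open task has at least one worker. The condition corresponds to $R_m\ge c_m$.

### C. Stage II: Workers' Task Selections

A fraction $f(k)=e^{-\tau}\tau^k/k!$ of the BR workers is at level $k$. Let $F(k)=\sum_{j\le k}f(j)$. Let $S_m(k)$ be the fraction of the population that is at level at most $k$ and selects task $m$.

Level 0 spreads evenly over the posted tasks. A worker at level $k\ge1$ believes that posted task $m$ has the share $S_m(k-1)/F(k-1)$ of the population, so he expects the payoff

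$$
\pi_m(k)=\frac{R_mF(k-1)}{N S_m(k-1)}-c_m .
$$

Level $k$ spreads evenly over the tasks with the largest payoff if this payoff is nonnegative, and stays out otherwise. The final share of task $m$ is $x_m=\lim_kS_m(k)$, and $N_m=Nx_m$. This is the procedure of [1, Section V] without truncation.

### D. Worst-Case Profit Ratios

Let $\Pi^{BR}$ be the supremum of the requester's profit over all reward vectors. Let $\Pi^{G}$ be the maximum, over posted sets, of the *essential* supremum of her profit with respect to Lebesgue measure on the posted rewards. Thus $\Pi^G\le\Pi^{BR}$, and $\Pi^G$ is the best expected profit when the rewards must be drawn from a density, however concentrated. We call the two cases *exact* and *generic* rewards.

**Definition 1 (Profit ratios).** For $M\ge3$ and $\tau\ge1$, let

$$
\alpha(M,\tau)=\inf\frac{\Pi^{BR}}{\Pi^{FR}},\qquad \alpha^G(M,\tau)=\inf\frac{\Pi^{G}}{\Pi^{FR}},
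$$

where the infima are over all systems with $M$ tasks, $N>Me^\tau$, and $\Pi^{FR}>0$.

The condition on $N$ says that there is more than one level-0 worker per task. For $\tau=1.5$, the typical estimate in [2], it holds when $N\ge4.5M$.

We write $L=\ln M$. The notation $X\lesssim Y$ means that $X$ is at most a universal constant times $Y$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## IV. Profit under Exact Rewards

In this section, we first construct systems with a low BR profit, and then show that they are the worst ones up to a constant factor.

### A. A System with a Large Loss

Given positive shares $a_m$ with $\sum_ma_m=1$, the *demand system* has

$$
U_m(qN_m)=\min\{N_m/N,\ a_m\},\qquad c_m=\epsilon/N .
$$

If $Na_m\ge1$ for all $m$, then $\Pi^{FR}\ge1-\epsilon$. Adding a tiny multiple of $\ln(1+qN_m)$ would make the revenues strictly increasing and strictly concave, with an arbitrarily small effect on the profits.

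**Proposition 1.** *Let $H=\sum_{m=1}^M1/m$ and $a_m=1/(mH)$. For every $N$ and every reward vector, the BR revenue of the demand system is at most*

$$
\frac1H\sum_{k\ge0}h\big(f(k)H\big),\qquad\text{where } h(y)=\begin{cases}y,&y\le1,\\1+\ln y,&y>1.\end{cases}
$$

The demands in this system are spread over about $\ln M$ scales. A level gives the same number of workers to every task that it selects, so it can serve only a few of these scales. The proof is given in Appendix A.

### B. Can the Loss Be Larger?

Define

$$
\Phi=\frac1L\sum_{k\ge0}\ln\big(1+f(k)L\big)\le 1.
$$

**Theorem 1.** *For all $M\ge3$ and $\tau\ge1$, we have $\alpha(M,\tau)\asymp\Phi$.*

The main part of Theorem 1 is the guarantee, which allows arbitrarily different costs and arbitrarily thin profit margins. It rests on three ideas.

- *Steering the levels:* A task that only level 0 has selected looks less crowded to each successive level. The requester sets its reward so that it first becomes acceptable to a level of her choice.
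- *Grouping the small tasks:* She gives each level a window of consecutive demand scales, with a width that is logarithmic in the size of the level.
- *Filling the large tasks:* A large task needs many levels and may end up slightly short of workers. The total cost of these shortages is at most a constant times what she could earn by steering one underpaid level to each large task.

The proof is given in Appendix B. When $\tau$ is fixed, Proposition 1 is tight even in its leading constant.

**Theorem 2.** *For every fixed $\tau\ge1$, as $M\to\infty$,*

$$
\alpha(M,\tau)=(1+o(1))\,\frac{(\ln\ln M)^2}{2\,\ln M\,\ln\ln\ln M}.
$$

The leading term does not depend on $\tau$, because most of the guaranteed profit comes from the rare workers at high levels. The proof is given in Appendix C.

## V. Profit under Generic Rewards

The rewards behind Theorem 1 make a level exactly indifferent between many tasks. Under generic rewards, only level 0 can serve more than one task. Define

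$$
\Phi_0=\frac{\ln(1+e^{-\tau}L)}{L},\qquad \Psi=\sum_{k\ge0}\min\Big\{f(k),\frac1M\Big\}.
$$

**Theorem 3.** *For all $M\ge3$ and $\tau\ge1$, we have $\alpha^G(M,\tau)\asymp\Phi_0+\Psi$. Moreover,*

$$
\alpha^G(M,\tau)\le e^{-\tau}+\sum_{k\ge1}\min\{f(k),1/M\}. \tag{2}
$$

The term $\Phi_0$ is the contribution of level 0. The quantity $M\Psi$ roughly counts the levels that are large enough to fill a task of average size. The proof is given in Appendix D.

The loss is substantial at moderate sizes. For $\tau=5$, the value in the profit comparison of [1], bound (2) is below 13% with 100 tasks and below 3% with 1000 tasks. For $\tau=1.5$ and 100 tasks, it is below 28%.

## VI. Impact of the System Parameters

### A. Average Cognitive Level

**Corollary 1.** *Let $M\to\infty$, where $\tau\ge1$ may depend on $M$. Then:*

*(a) $\alpha$ is bounded away from zero if and only if $\tau=\Omega(\ln^2M)$;*

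*(b) $\alpha^G$ is bounded away from zero if and only if $\tau=\Omega(M^2)$;*

*(c) $\inf_{\tau\ge1}\alpha^G(M,\tau)\asymp\alpha^G(M,\ln M)\asymp\ln M/M$.*

The proof is given in Appendix E. At $\tau=1$, Theorem 3 gives the much larger ratio $\alpha^G\asymp\ln\ln M/\ln M$ for large $M$.

**Observation 1.** *Under generic rewards, the guarantee is weakest at an intermediate cognitive level. There are then too few level-0 workers to cover the tasks, and too few populated levels to serve the tasks one at a time.*

### B. Worker Population

Steering relies on a large number of level-0 workers. The next result shows that Theorem 1 fails without an assumption of this kind.

**Proposition 2.** *Let $N=2M$ and $\tau=\ln(4M)$. There is a system with $\Pi^{FR}>0$ and $\Pi^{BR}/\Pi^{FR}\le6\ln(4M)/M$.*

The proof is given in Appendix F.

### C. Heterogeneous Worker Quality Capabilities

The guarantees in Theorems 1 and 3 extend to the two quality capabilities of [1], provided that the number $N_H$ of high quality workers exceeds $Me^\tau$ and each open task in the benchmark has at least one worker. Indeed, at least half of the FR profit comes from the tasks with one of the two quality requirements. Posting only these tasks gives a homogeneous system with $N_H$ or $N$ workers, so the guarantees lose at most a factor of two.

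## VII. Conclusions and Future Work

In this paper, we showed that bounded cognitive rationality can cost a requester almost all of her profit, even when she knows the workers' behavior and optimizes against it. For homogeneous workers with $\tau\ge1$ and $N>Me^\tau$, we characterized the worst profit ratio up to universal constants, under both exact and generic rewards.

For future work, it would be interesting to find the tight ratio when $N\le Me^\tau$, where we have only Proposition 2. Our examples use saturating revenues, so the ratio for a specific family, such as the logarithmic revenues simulated in [1], also remains open.

## Appendix

### A. Proof of Proposition 1

The function $x\mapsto\min\{x,a_m\}$ is subadditive. Hence the revenue is at most the sum, over the levels, of the revenue that each level would generate alone. If level $k$ spreads over $g$ tasks, this revenue is at most

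$$
\sum_{m=1}^{g}\min\Big\{\frac{f(k)}g,\frac1{mH}\Big\}\le\int_0^g\min\Big\{\frac{f(k)}g,\frac1{uH}\Big\}\,du=\frac{h(f(k)H)}H. \tag{3}
$$

Summing over $k$ completes the proof. ∎

### B. Proof of Theorem 1

We have $h(y)\le2\ln(1+y)$ and $H\ge L$, and $\ln(1+f(k)u)/u$ decreases in $u$. Taking $N$ large and $\epsilon\to0$ in Proposition 1 gives $\alpha\le2\Phi$.

For the guarantee, fix a system with $N>Me^\tau$ and an optimal solution of (1). Discard the tasks with $N_m=0$. For the others, define

$$
a_m=N_m/N\ge1/N,\qquad C_m=Nc_m,\qquad w_m=U_m(qN_m)-c_mN_m\ge0 .
$$

We call $w(G)=\sum_{m\in G}w_m$ the *weight* of a task set $G$. The total weight is $W=\Pi^{FR}$.

We write the reward of a posted task as $R_m=C_mz_m$, where $z_m\ge1/N$. Its expected payoff is positive, zero, or negative when its believed share is below, equal to, or above $z_m$, respectively. By concavity and monotonicity, for any $0\le t\le\min\{x_m,a_m\}$, the profit from this task satisfies

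$$
U_m(qNx_m)-R_m\ \ge\ w_m\,t/a_m+C_m(t-z_m). \tag{4}
$$

For a task set $G$ and a population share $s$, define

$$
v(G,s)=\sum_{m\in G}w_m\min\Big\{1,\frac{s}{|G|a_m}\Big\}.
$$

We need five lemmas. Let $k_0=\lfloor\tau\rfloor+1$, $\varphi=f(k_0)$, and $\hat f=\max_kf(k)$. We call $k_0,\dots,k_0+\lfloor\sqrt\tau\rfloor$ the *central levels*. For $y\ge2$, let $n(y)$ be the number of levels $k\ge k_0$ with $f(k)\ge\varphi y^{-1/4}$.

**Lemma 1.** *For $\tau\ge1$, the following hold.*

*(a) $\varphi\asymp\tau^{-1/2}$, $\hat f\le2\varphi$, $F(k_0-1)\gtrsim1$, and $\sum_k\sqrt{f(k)}\lesssim\tau^{1/4}$.*

*(b) $f(k_0+i)\ge\varphi\exp(-i(i+3)/(2\tau))$ for $i\ge0$. In particular, each central level has $f(k)\ge\varphi/e^2$.*

*(c) If $g$ is concave and nondecreasing with $g(0)=0$, then $\sum_kg(f(k))\le6n(y)\sum_{j\ge0}g(\varphi y^{-j/4})$.*

*Proof.* (a) The first claim follows from Stirling's formula. The mode is $k_0-1$, and $f(k_0-1)=\varphi k_0/\tau\le2\varphi$. The value $F(k_0-1)$ is at least the probability that a Poisson variable with mean $k_0$ is below $k_0$, which is positive and tends to $1/2$. Finally, by the Cauchy–Schwarz inequality,

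$$
\Big(\sum_k\sqrt{f(k)}\Big)^2\le\sum_kf(k)\Big(1+\frac{(k-\tau)^2}\tau\Big)\cdot\sum_k\Big(1+\frac{(k-\tau)^2}\tau\Big)^{-1}\lesssim\sqrt\tau .
$$

(b) We have $f(k_0+j)/f(k_0+j-1)\ge\tau/(\tau+j+1)\ge e^{-(j+1)/\tau}$. Multiply over $j=1,\dots,i$.

(c) Let $p=\lfloor\tau\rfloor$. Since $f(p-1)\le f(p)$ and $(p-i)/\tau\le\tau/(p+i)$, induction gives $f(p-1-i)\le f(p+i)$ for $0\le i<p$. Also $g(f(p))\le2g(\varphi)$. Hence the full sum is at most $6\sum_{k\ge k_0}g(f(k))$. On $k\ge k_0$, the sequence $f$ is decreasing and log-concave, so $f(k_0+jn(y))\le\varphi y^{-j/4}$. Summing over blocks of $n(y)$ levels gives the claim. ∎

Since $\ln(1+u)\le\sqrt u$ and $\min\{u,u'\}\le\sqrt{uu'}$, part (a) implies

$$
\Phi\lesssim(\varphi L)^{-1/2},\qquad\Psi\lesssim(\varphi M)^{-1/2}. \tag{5}
$$

**Lemma 2 (Steering).** *(a) For every task set $G$, we have $\Pi^G\ge v(G,f(0))$.*

*(b) Let $k_1\ge1$, and let $G_k$ ($k\ge k_1$) be disjoint task sets. Put $t_m=\min\{a_m,f(k)/|G_k|\}$ for $m\in G_k$. Then*

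$$
\Pi^{BR}\ge F(k_1-1)\sum_kv(G_k,f(k))+\sum_k\sum_{m\in G_k}C_m\Big(t_m-\frac{f(0)}{F(k_1-1)}\Big)^+ .
$$

*If every $G_k$ has at most one task, the same bound holds for $\Pi^G$.*

*Proof.* (a) Post $G$ with any $z_m\in(1/N,1/N+\epsilon)$. Level 0 ensures $x_m\ge f(0)/|G|>1/N$. Apply (4) with $t=\min\{a_m,f(0)/|G|\}\ge1/N$, and let $\epsilon\to0$.

(b) Post the $P$ tasks in $\bigcup_kG_k$, and put $G_k=\emptyset$ for $1\le k<k_1$. Let $s=f(0)/P>1/N$ and $\zeta_k=s/F(k-1)$, which strictly decreases in $k$. Call $m\in G_k$ *active* if $t_m\ge\zeta_k$, and then set $z_m=\zeta_k$. Otherwise call it *passive*, and set $z_m=1/N$.

We show by induction that each level $k\ge1$ selects exactly the active tasks of $G_k$, and stays out if there are none. For level $k$, the believed shares are as follows.

- A passive task has a believed share of at least $s>z_m$.
- An active task in $G_j$ with $j>k$ has the believed share $\zeta_k>z_m$.
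- An active task in $G_j$ with $j<k$ has a believed share of at least $s+f(j)/|G_j|>z_m$.
- An active task in $G_k$ has the believed share $\zeta_k=z_m$.

The payoff is negative in the first three cases and zero in the last, which completes the induction.

For an active task, apply (4) with $t=t_m$, and note that $z_m\le\min\{t_m,f(0)/F(k_1-1)\}$. For a passive task in $G_k$, apply (4) with $t=\min\{a_m,s\}\ge1/N$. Here $s=F(k-1)\zeta_k>F(k_1-1)t_m$, so $t\ge F(k_1-1)t_m$. The positive part in the statement vanishes for a passive task. Summing gives the bound.

If all the groups have at most one task, increase each $z_m$ by any amount in $(0,\epsilon)$. For small $\epsilon$, the negative payoffs remain negative at every level, and the single zero payoff becomes positive. Hence the selections are unchanged on an open set of rewards, and we let $\epsilon\to0$. ∎

**Lemma 3 (Shortages).** *Suppose that $n$ tasks are posted, with $n\hat f\le1/32$ and $\sum_mz_m\le1/2$. Then $x_m\ge\frac78z_m$ for each posted task, and*

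$$
\sum_mc_m(z_m-x_m)^+\le32\hat f\sum_mc_m ,
$$

*where the sums are over the posted tasks.*

*Proof.* Order the tasks so that $c_1\ge\dots\ge c_n$, and fix a level $k$ with $F(k-1)\ge3/4$. For $\lambda\ge0$, let $j(\lambda)$ be the last level in $\{1,\dots,k\}$ at which all the payoffs are at most $\lambda$. If there is none, let $j(\lambda)=0$, with $F(-1)=S_m(-1)=0$. Define

$$
T(\lambda)=F(k-1)-F(j(\lambda)-1),\qquad \xi_m=\frac{c_mz_m}{c_m+\lambda}\le z_m .
$$

Write $j=j(\lambda)$. By definition, $S_m(j-1)\ge\xi_mF(j-1)$ for all $m$. Every level strictly between $j$ and $k$ participates, and selects only tasks with payoff above $\lambda$. Let $B(\lambda)$ be the set of tasks that these levels select. Considering the last such selection of $m\in B(\lambda)$ gives $S_m(k-1)\le\xi_mF(k-1)+\hat f$. Therefore

$$
T(\lambda)-\hat f\le\sum_{m\in B(\lambda)}\big(S_m(k-1)-S_m(j-1)\big)\le\tfrac12T(\lambda)+|B(\lambda)|\hat f,
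$$

that is,

$$
T(\lambda)\le2\big(|B(\lambda)|+1\big)\hat f. \tag{6}
$$

Let $2^{r-1}\le n<2^r$ and $\Delta_i=2^{i+1}\hat f$, so that $\Delta_r\le1/8$. Define $\lambda_r=0$ and

$$
\lambda_{i-1}=\lambda_i+2\Delta_i(c_{2^{i-1}}+\lambda_i),\qquad i=r,\dots,1 .
$$

We claim that $T(\lambda_i)\le\Delta_i$. For $i=r$, this follows from (6). Suppose that it holds for some $i\ge1$. Then $F(j(\lambda_i)-1)>1/2$, and every level $l$ with $j(\lambda_i)\le l\le k$ satisfies

$$
c_m+\pi_m(l)\le(c_m+\lambda_i)\frac{F(k-1)}{F(j(\lambda_i)-1)}\le(c_m+\lambda_i)(1+2\Delta_i).
$$

Thus $\pi_m(l)\le\lambda_{i-1}$ for all $m\ge2^{i-1}$ at these levels. Since $j(\lambda_{i-1})\ge j(\lambda_i)$, we get $|B(\lambda_{i-1})|\le2^{i-1}-1$. Now (6) proves the claim for $i-1$.

The step $i=1$ shows that $\pi_m(k)\le\lambda_0$ for every $m$. We have $\sum_{i=1}^r2\Delta_i\le16n\hat f\le1/2$ and $\sum_{i=1}^r2^{i-1}c_{2^{i-1}}\le2\sum_mc_m$. Hence

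$$
\lambda_0\le e^{1/2}\sum_{i=1}^r2\Delta_ic_{2^{i-1}}\le32\hat f\sum_mc_m .
$$

Letting $k\to\infty$ gives $c_m(z_m-x_m)\le\lambda_0x_m$, and $\sum_mx_m\le1$ yields the second assertion. The first follows from $S_m(k-1)\ge z_m(F(k-1)-T(0))$ and $T(0)\le1/8$. ∎

Call a task *large* if $a_m>A/\sqrt\tau$, and *small* otherwise. Here $A\ge3$ is a universal constant. By Lemma 1(a), we can choose it so that $\hat f\le A/(32\sqrt\tau)$ for all $\tau\ge1$, and $f(0)/F(k_0-1)\le\varphi/(2e^2)$ for all $\tau>A^2$.

**Lemma 4 (Large tasks).** *If $\mathcal L$ is the set of large tasks, then $\Pi^G\gtrsim w(\mathcal L)$.*

*Proof.* Assume $\mathcal L\ne\emptyset$. Then $\tau>A^2$ and $|\mathcal L|<\sqrt\tau/A$. First, give each large task its own central level in Lemma 2(b), with $k_1=k_0$. Each $t_m$ is at least $\varphi/e^2$, so

$$
\Pi^G\ge\frac{\varphi}{2e^2}\sum_{m\in\mathcal L}C_m\ge\frac{\hat f}{4e^2}\sum_{m\in\mathcal L}C_m .
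$$

Second, post $\mathcal L$ with any $z_m\in[a_m/3,a_m/2]$. This is allowed because $a_m/3>1/\sqrt\tau>1/N$. Lemma 3 applies, and (4) with $t=\min\{x_m,z_m\}\ge a_m/4$ gives

$$
\Pi^G\ge\frac{w(\mathcal L)}4-32\hat f\sum_{m\in\mathcal L}C_m\ge\frac{w(\mathcal L)}4-128e^2\,\Pi^G .
$$

Rearranging completes the proof. ∎

Next, we group the tasks by their demands. Let $\hat a_m=\max\{a_m,1/M\}$ and $J=\lfloor L\rfloor+1$, so that $L<J\le2L$. For $i=1,\dots,J$, *class $i$* contains the tasks with $e^{-i}<\hat a_m\le e^{1-i}$. Its *size* $b_i$ is the sum of their $\hat a_m$, and $\sum_ib_i\le2$. If $G$ lies within $\ell$ consecutive classes, then

$$
|G|\,a_m\le e^\ell\sum_{m'\in G}\hat a_{m'}\qquad\text{for all }m\in G. \tag{7}
$$

**Lemma 5 (Grouping).** *Let $\mathcal A$ be a task set.*

*(a) If $\mathcal A$ meets at most $J'$ classes, then some $G\subseteq\mathcal A$ has $v(G,f(0))\ge w(\mathcal A)/(J'+2e/f(0))$.*

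*(b) If, in addition, all the tasks in $\mathcal A$ are small, then there are disjoint sets $G_k$, indexed by the central levels, with $\sum_kv(G_k,f(k))\gtrsim w(\mathcal A)/(1+\varphi J')$.*

*(c) Suppose that $\mathcal A$ meets only classes of size at most $\beta$. Let $\ell_k\ge0$ be integers with $\beta\ell_ke^{\ell_k}\le f(k)$ and $0<D=\sum_k\ell_k<\infty$. Then there are disjoint sets $G_k$, empty when $\ell_k=0$, with $\sum_kv(G_k,f(k))\ge w(\mathcal A)D/(J+D)$.*

*Proof.* Let $\mathcal A_i$ be the part of $\mathcal A$ in class $i$.

(a) By (7), $w(\mathcal A_i)\le(1+eb_i/f(0))\,v(\mathcal A_i,f(0))$. Sum over the nonempty parts, and take the part with the largest value.

(b) Split each $\mathcal A_i$ into as few bins as possible, each with at most $\lceil e^i/\sqrt\tau\rceil$ tasks. Since $|\mathcal A_i|\le e^ib_i$, there are at most $J'+2\sqrt\tau$ bins. A task in a bin $G$ has $|G|a_m\le(e+A)/\sqrt\tau$. Hence $v(G,f(k))\gtrsim w(G)$ for every central level $k$. There are more than $\sqrt\tau$ central levels, and we assign them the bins of largest weight.

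(c) There are $J+D-1$ intervals of $D$ consecutive integers that meet $\{1,\dots,J\}$, and each class belongs to $D$ of them. So one interval covers a weight of at least $w(\mathcal A)D/(J+D)$. Cut it into consecutive windows of lengths $\ell_k$, and let $G_k$ contain the tasks of $\mathcal A$ in the $k$th window. By (7), $|G_k|a_m\le\beta\ell_ke^{\ell_k}\le f(k)$ for $m\in G_k$. Thus $v(G_k,f(k))=w(G_k)$. ∎

We now prove $\Pi^{BR}\gtrsim\Phi W$. By Lemma 4 and $\Phi\le1$, it suffices to obtain an $\Omega(\Phi)$ fraction of the weight of the small tasks. We use Lemma 2(b) with $k_1=k_0$, which loses only the constant factor $F(k_0-1)$.

Let $y=\varphi J$. If $y\le e^8$, then Lemma 5(b) with $J'=J$ gives a constant fraction. Otherwise, let $\beta=\sqrt y/J$ and split the small tasks into two sets.

- *Tasks in classes of size above $\beta$.* There are at most $2J/\sqrt y$ such classes. Lemma 5(b) gives an $\Omega(y^{-1/2})$ fraction of the weight of this set, and $y^{-1/2}\gtrsim\Phi$ by (5).
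- *The remaining tasks.* Give the width $\ell=\lfloor(\ln y)/8\rfloor\ge1$ to each of the levels counted by $n(y)$. This is allowed in Lemma 5(c), because $\beta\ell e^\ell\le\beta e^{2\ell}\le y^{3/4}/J=\varphi y^{-1/4}$. By Lemma 1(c),
$$
J\Phi\le2\sum_k\ln(1+f(k)J)\le12\,n(y)\sum_{j\ge0}\ln(1+y^{1-j/4})\lesssim n(y)\ln y\lesssim D .
$$
Hence we obtain the fraction $D/(J+D)\gtrsim\Phi$ of the weight of this set.

One of the two sets has at least half of the weight of the small tasks, which completes the proof. ∎

### C. Proof of Theorem 2

In this proof, the constants may depend on the fixed $\tau$. We have $-\ln f(k)=(1+o(1))k\ln k$ as $k\to\infty$. For $k=uY/\ln Y$ and $Y\to\infty$, the quantity $(Y+\ln f(k))^+$ equals $Y((1-u)^++o(1))$ uniformly for $u\le2$, and vanishes for $u>2$. Therefore

$$
\sum_k\big(Y+\ln f(k)\big)^+=(1+o(1))\frac{Y^2}{2\ln Y}, \tag{8}
$$

and the sum has $O(Y/\ln Y)$ nonzero terms.

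For the upper bound, use Proposition 1 and put $Y=\ln H$. The terms with $f(k)H\le1$ sum to $O(1)$, because $f(k+1)\le f(k)/2$ for $k\ge2\tau$. By (8), $\sum_kh(f(k)H)=(1+o(1))Y^2/(2\ln Y)$. Since $H\sim L$, this is the required bound.

For the guarantee, put $Y=\ln J$ and $\beta=Y^3/J$. At most $2J/Y^3$ classes have size above $\beta$. If their weight is at least $W/Y$, then Lemmas 5(a) and 2(a) give $\Pi^{BR}=\Omega(WY^2/J)$. This exceeds the required bound for large $M$.

Otherwise, the remaining classes have weight at least $(1-1/Y)W$. Fix $k_1\ge1$. Let $\ell_k=0$ for $k<k_1$, and

$$
\ell_k=\big\lfloor(Y-4\ln Y+\ln f(k))^+\big\rfloor\qquad\text{for }k\ge k_1 .
$$

If $\ell_k>0$, then $\ell_k\le Y$ and $e^{\ell_k}\le Jf(k)/Y^4$, so $\beta\ell_ke^{\ell_k}\le f(k)$. Apply (8) with $Y-4\ln Y$ in place of $Y$. Rounding and omitting the first $k_1$ levels change the sum by $O(k_1Y)$. Hence $D=(1+o(1))Y^2/(2\ln Y)$, and Lemmas 5(c) and 2(b) give

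$$
\Pi^{BR}\ge(1-o(1))\,F(k_1-1)\,\frac{Y^2}{2J\ln Y}\,W .
$$

These estimates are uniform over the systems. Letting $M\to\infty$ and then $k_1\to\infty$ completes the proof. ∎

### D. Proof of Theorem 3

*I) We first prove the upper bounds.* Fix a posted set. The believed shares belong to a countable set that does not depend on the rewards, since each is a finite sum of terms $f(j)/g$, with integer $g$, divided by some $F(k)$. A tie between two tasks therefore places the rewards on one of countably many hyperplanes. So, for almost all rewards, each level $k\ge1$ selects at most one task.

Consider demand systems with $N$ large and $\epsilon\to0$. With $a_m=1/M$, subadditivity gives (2). If $f(0)L\le1$, then $f(0)\le2\Phi_0$, and (2) gives $\alpha^G\lesssim\Phi_0+\Psi$.

If $f(0)L>1$, then $\tau<\ln L$ and $\Phi_0\ge(\ln2)/L$. Take

$$
a_m=\frac1{(m+\sqrt M)H'},\qquad H'=\sum_{m=1}^M\frac1{m+\sqrt M}\ge\frac L2 .
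$$

As in (3), level 0 generates at most $h(f(0)H')/H'\le4\Phi_0$. The other levels generate at most

$$
\sum_k\sqrt{f(k)a_1}\lesssim(\tau/M)^{1/4}\lesssim1/L\lesssim\Phi_0 .
$$

*II) We then prove $\Pi^G\gtrsim\Phi_0W$.* We use Lemma 2(a), and put $y=f(0)J$. If $y\le e^8$, then Lemma 5(a) with $J'=J$ gives an $\Omega(f(0))$ fraction of $W$, and $f(0)\ge\Phi_0$.

Otherwise, let $\beta=\sqrt y/J$. At most $2J/\sqrt y$ classes have size above $\beta$, and Lemma 5(a) gives an $\Omega(\sqrt y/J)$ fraction of their weight. For the other classes, use Lemma 5(c) with $\ell_0=\lfloor(\ln y)/8\rfloor$ and all other widths zero. This gives an $\Omega((\ln y)/J)$ fraction of their weight. Both fractions are $\Omega(\Phi_0)$.

*III) Finally, we prove $\Pi^G\gtrsim\Psi W$.* By Lemma 4 and $\Psi\le1$, it suffices to consider the small tasks. We use Lemma 2(b) with single tasks and $k_1=k_0$. Given any set $\mathcal A$ of small tasks, assign the central levels to its tasks of largest weight. Each of them yields a constant fraction of its weight, so

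$$
\Pi^G\gtrsim\frac{w(\mathcal A)}{1+\varphi|\mathcal A|}. \tag{9}
$$

Put $y=\varphi M$. If $y\le2$, then (9) gives a constant fraction. Otherwise, split the small tasks into two sets.

- *Tasks with $a_m>\varphi y^{-1/4}$.* There are at most $y^{1/4}/\varphi$ of them. By (9), we obtain an $\Omega(y^{-1/4})$ fraction of their weight, and $y^{-1/4}\gtrsim\Psi$ by (5).
- *The remaining tasks.* Each level counted by $n(y)$ can fill any one of them. Serving those of largest weight gives a fraction of at least $\min\{1,n(y)/M\}$. This is $\Omega(\Psi)$, because Lemma 1(c) gives
$$
\Psi\le\frac{6n(y)}M\sum_{j\ge0}\min\{y^{1-j/4},1\}\lesssim\frac{n(y)}M .
$$

Parts II and III together give $\Pi^G\gtrsim(\Phi_0+\Psi)W$. ∎

### E. Proof of Corollary 1

If $\tau=\Omega(L^2)$, then $\hat fL=O(1)$ and $\Phi=\Omega(1)$. Similarly, $\tau=\Omega(M^2)$ gives $\Psi=\Omega(1)$. The converses follow from (5) and $\Phi_0\le\ln(1+L)/L\to0$. With Theorems 1 and 3, this proves (a) and (b).

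For (c), we use the Chernoff bound

$$
\sum_{k\ge6\tau}f(k)\le(e/6)^{6\tau}\le e^{-2\tau}. \tag{10}
$$

At $\tau=L$, we get $\Phi_0\le1/M$ and $\Psi\le(6L+1)/M+M^{-2}$. It remains to show that $\Phi_0+\Psi\gtrsim L/M$ for all $\tau\ge1$.

- If $\tau\le L/2$, then $\Phi_0\gtrsim\min\{e^{-\tau},1/L\}\gtrsim M^{-1/2}$.
- If $L/2<\tau\le M$, then Lemma 1 gives $f(k_0+i)\gtrsim M^{-1/2-1/16}$ for $0\le i\le L/4$. Hence $\Psi\gtrsim L/M$.
- If $\tau>M$, the central levels give $\Psi\gtrsim\min\{1,\sqrt\tau/M\}\ge M^{-1/2}$. ∎

### F. Proof of Proposition 2

Suppose that $P\le M$ tasks are posted. At level $k$, call a posted task *fresh* if none of the levels $1,\dots,k-1$ has selected it. Every fresh task has the believed number of workers

$$
\nu_{P,k}=\frac{Nf(0)}{P\,F(k-1)} .
$$

We have $\nu_{P,1}\ge2$. For $k\ge2$, the ratio $F(k-1)/f(0)$ is a nonconstant polynomial in $\tau$ with rational coefficients. Since $\tau=\ln(4M)$ is transcendental by Lindemann's theorem, $\nu_{P,k}\ne1$. Also $\lim_k\nu_{P,k}\le1/2$. Hence $\eta=\inf_{P,k}|\nu_{P,k}-1|$ is positive.

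Choose $\delta>0$ with $M\delta<\min\{\eta,1/4\}$. Let $c_m=m$ and $U_m(qN_m)=(m+\delta)\min\{N_m,1\}$, so that $\Pi^{FR}=M\delta$. The profit from a posted task is at most

$$
\delta-(R_m-m)-m(1-N_m)^+ .
$$

Thus any reward vector with a positive total profit has $0\le R_m-m\le M\delta$ and $N_m\ge3/4$ for every posted task.

A tie between two fresh tasks $m\ne m'$ would require

$$
(R_m-m)-(R_{m'}-m')=(\nu_{P,k}-1)(m-m'),
$$

which is impossible because $M\delta<\eta$. So each level $k\ge1$ selects at most one fresh task.

Level 0 contains $1/2$ of a worker. By (10), the levels $k\ge6\tau$ together contain less than $1/4$ of a worker. Every posted task must therefore be selected by a level in $[1,6\tau)$, which gives $P\le6\tau$. The profit is at most $6\tau\delta$, and the result follows. ∎
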